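# The Critical Number of Quantizers for Amplitude Estimation from Unlabeled Binary Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** A signal of length $K$, known shape and unknown amplitude is observed by $N$ binary quantizers, and the time indexes are lost. We determine how large $N$ must be for the amplitude to be estimated consistently, up to a list of fixed size, for every shape and all thresholds within a given dynamic range. First, a necessary and sufficient condition is obtained. It involves neither $K$ nor the flipping probabilities of the channel.

Second, the critical number is evaluated. Let $\epsilon$ be the noise tail probability at the edge of the range, and let $\zeta=2.4048\ldots$ be the first zero of the Bessel function $J_0$. For Gaussian and logistic noise, and every list size of at least two, the critical number is asymptotic to $\zeta/\sqrt\epsilon$. For logistic noise it is given exactly by zeros of Legendre polynomials: two candidates suffice at the critical number, and no finite list suffices with one quantizer fewer. Finally, for Gaussian noise and an error-free channel, the logarithm of the signal length required above the critical number is found with its sharp constant.

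## I. Introduction

A fusion center may receive quantized measurements whose time stamps are missing or forged. In [1], amplitude estimation and detection from such data are studied for arbitrary known signal shapes and thresholds. An approximate analysis there predicts that recovering the order takes about $K^{2\alpha}\log K$ quantizers, where $\alpha$ depends on the signal and the noise.

The initialization in [1] suggests that the amplitude may be cheaper than the order. Each quantizer input is estimated by inverting the noise distribution at the observed fraction of ones. The sum of the squared inputs is permutation invariant and quadratic in the amplitude, which leaves two candidates. The inversion, however, becomes exact only as $N\to\infty$, whereas a deployed network has a fixed number of quantizers and can only observe for longer. *How many quantizers are needed for the reduction to two candidates to remain possible as $K\to\infty$?*

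In [2], the location version of the model is treated. For unquantized linear measurements, noiseless recovery is studied in [3], and sharp thresholds for permutation recovery are given in [4]. In [5], moment estimators are introduced, and in [6] it is shown that regression coefficients can be estimated when matching is impossible. In [7], unlabeled detection between two simple hypotheses is analyzed through types.

The closest statistical results concern populations of binomial parameters. In [8], the distribution of $K$ success probabilities is learned from $N$ trials each, and the optimal Wasserstein error for large $K$ is shown to be of order $1/N$. In [9], the rate $1/\sqrt{N\log K}$ is obtained for larger $N$. In [10], smooth populations are treated through their Legendre coefficients.

Compared to these problems, in which an error floor remains for every fixed $N$, the present problem has a sharp threshold. The contributions are as follows. First, consistency with a list of any given size is characterized exactly (Propositions 1 and 2). Second, the critical number of quantizers is evaluated (Propositions 4 and 6). Third, the sharp relationship between $K$ and $N$ above that number is derived (Proposition 7).

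Several tools are borrowed. The duality between moment matching and nonnegative functions is classical [11], and moment matching gives the lower bounds in [8], [9]. A cost exponential in $n^2/N$ for estimating a polynomial of degree $n$ appears in [9]. Squared orthogonal polynomials with a pair of zeros removed, and the associated quadrature arguments, come from the extremal problems of Logan and Yudin; see [12].

The model is given in Section II, and known results are collected in Section III. Section IV contains the criterion, Section V the critical number, and Section VI the required signal length. Numerical values appear in Section VII, and Section VIII concludes.

*Notation:* $\Phi$ and $\varphi$ are the standard Gaussian distribution function and density, and $b_{N,k}(p)=\binom Nk p^k(1-p)^{N-k}$. The Legendre polynomial of degree $m$ is $P_m$, and $\xi_m$ is its largest zero. The positive zeros of $J_0$ are $\zeta=\zeta_1<\zeta_2<\cdots$. We write $A\sim B$ if $A/B\to1$. Positive constants $c,C$ may change from line to line.

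## II. Problem Setup

The model is that of [1]. The amplitude is $\theta\in[-\Delta,\Delta]$, and the normalized input at time $i=1,\dots,K$ is
$$x_i(\theta)=(h_i\theta-\tau_i)/\sigma_w=y_i+a_i\theta .$$
The $K\times N$ binary matrix $\mathbf U$ has independent entries. Those in row $i$ equal one with probability
$$p_i(\theta)=q_0+(1-q_0-q_1)F_w(x_i(\theta)),\tag{1}$$
where the flipping probabilities satisfy $q_0+q_1\ne1$. The fusion center observes $\boldsymbol\Pi\mathbf U$. Only $\theta$ and the permutation matrix $\boldsymbol\Pi$ are unknown. The noise distribution function $F_w$, with density $f_w$, is assumed real analytic and strictly increasing on $\mathbb R$.

A *design of range $R$* is a pair $(\mathbf h,\boldsymbol\tau)$ with $\mathbf h\neq\mathbf 0$ and
$$|x_i(\theta)|\le R\quad\text{for all } i \text{ and all } |\theta|\le\Delta .\tag{2}$$
Errors are measured on the signal, in units of the noise level:
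$$\rho(\theta,\theta')=|\theta-\theta'|\Big(\frac1K\sum_i a_i^2\Big)^{1/2}.$$

Some designs are unidentifiable [1, Proposition 3], so an estimator is allowed to return a list of at most $\ell$ values. The list *misses* $\theta$ if all its entries are at $\rho$-distance greater than $\delta$ from $\theta$. Define
$$P_e(K,N,\ell,\delta)=\sup_{\text{designs of range }R}\ \inf_{\text{estimators}}\ \sup_{\theta,\boldsymbol\Pi}\ \Pr(\text{the list misses }\theta).\tag{3}$$
The *critical number* $N_\ell(R)$ is the least $N$ for which $P_e\to0$ as $K\to\infty$, for every $\delta>0$.

Let $X_i$ be the number of ones in row $i$ of $\mathbf U$. Define the histogram $\mathbf Z=(Z_1,\dots,Z_N)$ by $Z_k=\#\{i:X_i=k\}$. The estimator below depends only on $\mathbf Z$. Conversely, when $\boldsymbol\Pi$ is uniformly random, $\boldsymbol\Pi\mathbf U$ is conditionally uniform on the matrices with histogram $\mathbf Z$. Lower bounds on (3) therefore need only be proved for randomized estimators based on $\mathbf Z$.

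## III. Preliminaries

### A. Unbiased estimation of polynomials

Put $T=2F_w-1$. For a real polynomial $Q$, write $G_Q(x)=Q(T(x))$, or simply $G$. If $Q$ is nonconstant, then $G$ is analytic, bounded and nonconstant, so it is not a polynomial. Consequently, *each derivative of $G$ has only finitely many zeros in $[-R,R]$.*

The functions $b_{N,k}$ form a basis of the polynomials of degree at most $N$, and $p_i$ is an invertible affine function of $T(x_i)$. Hence, if $\deg Q\le N$, there is a function $g$ on $\{0,\dots,N\}$, independent of the design, such that
$$\mathrm E[g(X_i)]=G(x_i(\theta)).\tag{4}$$

For $0\le n\le N$, define
$$\Lambda_N(n)=\frac{(N+n+1)!\,(N-n)!}{N!\,(N+1)!}=\prod_{k=1}^n\frac{N+1+k}{N+1-k}.$$
The spectral decomposition of the Bernstein–Durrmeyer operator [13] gives a basis $e_0,\dots,e_N$, orthonormal for the uniform probability on $\{0,\dots,N\}$, such that
$$\sum_k e_j(k)\,b_{N,k}(p)=\Lambda_N(j)^{-1/2}\sqrt{2j+1}\,P_j(2p-1).\tag{5}$$

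Two consequences are needed. If $q_0=q_1=0$ and $\deg Q\le n\le N$, Parseval's identity gives
$$\|g\|_\infty^2\le (N+1)\,\Lambda_N(n)\max_{[-1,1]}Q^2 .\tag{6}$$
Next, expand the indicator of $k$ in the basis $e_j$, apply (5), and discard the terms with $j>n$. Since $|e_j(k)|\le\sqrt{N+1}$ and $|P_j|\le1$ on $[-1,1]$,
$$\min_{\deg P\le n}\ \max_{[0,1]}|b_{N,k}-P|\le 2N\,\Lambda_N(n)^{-1/2}.\tag{7}$$

Let
$$\psi(r)=(1+r)\ln(1+r)+(1-r)\ln(1-r).$$
The ratio $\psi(r)/r^2$ extends continuously to $[0,1]$, is at least one, and equals one at $r=0$. Stirling's formula and the product above give, uniformly in $n\le N$,
$$\ln\Lambda_N(n)=N\psi(n/N)+O(\ln(N+1)),\qquad \ln\Lambda_N(n)\ge \frac{n^2}{N+1}.\tag{8}$$

### B. Gaussian approximation of the histogram

Let $\mathbf Z$ have mean $\boldsymbol\mu$ and covariance $\boldsymbol\Sigma$, with smallest eigenvalue at least $\lambda>0$. By [14, Theorem 4], the total variation distance between $\mathbf Z$ and a $\mathcal N(\boldsymbol\mu,\boldsymbol\Sigma)$ vector rounded to the nearest lattice point is at most
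$$C\,N^{4/3}\lambda^{-1/6}(1+\ln K)^{2/3},\tag{9}$$
where $C$ is absolute.

### C. Quadrature formulas

Gauss quadrature at the zeros of $P_m$ has positive weights and is exact on $[-1,1]$ for degree at most $2m-1$. The numbers $\xi_m$ increase with $m$ and satisfy [15]
$$1-\xi_m^2\sim\zeta^2/m^2 .\tag{10}$$

There is an analogue for entire functions [12, Lemma 2.1]. There exist weights $c_k>0$ such that every even entire $S$ of exponential type at most $\omega$, with $\int_0^\infty s|S(s)|\,ds<\infty$, satisfies
$$\omega^2\int_0^\infty sS(s)\,ds=\sum_{k\ge1}c_k\,S(2\zeta_k/\omega).\tag{11}$$

## IV. Estimation with a Fixed Number of Quantizers

In this section, consistency is shown to be governed by the following condition, in which $L\ge2$ is even.

**Condition $\mathrm C(N,L)$.** There is a nonconstant polynomial $Q$ of degree at most $N$ with $G_Q^{(L)}\ge0$ on $[-R,R]$.

For $L=2$, the condition asks for a convex function that can be estimated without bias. This function replaces the square used in [1].

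### A. A list estimator

Given such a $Q$, define the known function $M(\theta)=K^{-1}\sum_iG(x_i(\theta))$.

**Algorithm 1** (with tolerances $\kappa,\delta>0$).

1. Compute $Y=K^{-1}\sum_i g(X_i)$, with $g$ as in (4).
2. Form the set $\mathcal C=\{\theta\in[-\Delta,\Delta]:|M(\theta)-Y|\le\kappa\}$.
3. Return a maximal subset of $\mathcal C$ whose points are pairwise at $\rho$-distance at least $\delta$.

**Proposition 1.** *Suppose that $\mathrm C(N,L)$ holds. For each $\delta>0$ there is $\kappa>0$, independent of $K$ and of the design of range $R$, such that Algorithm 1 returns at most $L$ values and misses the true amplitude with probability at most*
$$2\exp\big(-K\kappa^2/(2\|g\|_\infty^2)\big).$$
*If $L=2$ and $G''\ge\gamma>0$ on $[-R,R]$, one may take $\kappa=\gamma\delta^2/8$.*

*Proof.* By (4) and Hoeffding's inequality, the true amplitude belongs to $\mathcal C$ except with the stated probability. By maximality, no point of $\mathcal C$ is missed. It remains to bound the size of the list.

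For distinct nodes $\mathbf z=(z_0,\dots,z_L)$, scale the numbers $1/\prod_{k\ne l}(z_l-z_k)$ by a common positive factor to obtain $c_l$ with $\sum_l|c_l|=1$. Then $\sum_lc_l=0$. Since $L$ is even, the $c_l$ are unchanged by any nonconstant affine map of the nodes.

Put $D(\mathbf z)=\sum_lc_lG(z_l)$. This is a positive multiple of a divided difference of order $L$, and hence an integral of $G^{(L)}$ against a nonnegative B-spline. For nodes in $[-R,R]$ it is strictly positive, because $G^{(L)}$ is nonnegative there and has finitely many zeros.

Suppose that $\theta_0,\dots,\theta_L\in\mathcal C$ are pairwise at distance at least $\delta$. Rows with $a_i=0$ contribute a constant to $M$, so
$$\frac1K\sum_{i:\,a_i\ne0}D\big(x_i(\theta_0),\dots,x_i(\theta_L)\big)=\sum_lc_l\,(M(\theta_l)-Y)\le\kappa .\tag{12}$$
The smallest gap between the nodes of row $i$ is $d_i=|a_i|\min_{k\ne l}|\theta_k-\theta_l|$. We have $d_i\le2R$ and $K^{-1}\sum_i d_i^2\ge\delta^2$. Thus at least a fraction $\delta^2/(8R^2)$ of the rows have $d_i\ge\delta/2$. By compactness, $D\ge D_0>0$ on all node sets in $[-R,R]$ with gaps at least $\delta/2$. Any $\kappa<D_0\delta^2/(8R^2)$ now contradicts (12).

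If $L=2$ and $G''\ge\gamma$, three nodes with consecutive gaps $d,d'$ give $D\ge\gamma dd'/4$. The left side of (12) is then at least $\gamma\delta^2/4$, which proves the last claim. ∎

In the last case, one of the two candidates has error $O(K^{-1/4})$ in probability, uniformly over designs.

### B. Necessity of the condition

**Proposition 2.** *Suppose that $\mathrm C(N,L)$ fails for every even $L$ with $2\le L\le\ell$. Let $\theta_0,\dots,\theta_\ell$ be any distinct points of $[-\Delta,\Delta]$. There are $\delta,c>0$ and, for each large $K$, a design of range $R$ on which every list estimator of size $\ell$ has worst-case miss probability at least $c$ over these amplitudes.*

*Proof.* On $\Omega=\{(a,y):a\ne0,\ |y|+|a|\Delta<R\}$, define
$$\mathbf v(a,y)=\big(T(y+a\theta_l)^k-T(y+a\theta_0)^k\big)_{1\le k\le N,\ 1\le l\le\ell}.$$
We claim that $\mathbf 0$ lies in the convex hull of $\mathbf v(\Omega)$.

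Otherwise, some nonzero linear functional is nonnegative on $\mathbf v(\Omega)$. This gives polynomials $Q_0,\dots,Q_\ell$ of degree at most $N$, without constant terms and not all zero, such that
$$\sum_lQ_l=0,\qquad \sum_lG_{Q_l}(y+a\theta_l)\ge0\ \text{ on }\Omega .$$
Put $\bar Q_r=\sum_l\theta_l^rQ_l$. The Vandermonde matrix is invertible, so there is a least $r\le\ell$ with $\bar Q_r\neq0$. This $r$ is at least one, and $\bar Q_r$ is nonconstant. For fixed $|y|<R$, Taylor expansion gives
$$0\le\sum_lG_{Q_l}(y+a\theta_l)=\frac{a^r}{r!}\,G_{\bar Q_r}^{(r)}(y)+O(|a|^{r+1}).$$
If $r$ is odd, the two signs of $a$ force $G_{\bar Q_r}^{(r)}$ to vanish on $(-R,R)$, contrary to Section III-A. If $r$ is even, then $\mathrm C(N,r)$ holds, contrary to the hypothesis. This proves the claim.

Hence there is a finitely supported probability measure $\nu$ on $\Omega$ with $\int\mathbf v\,d\nu=\mathbf 0$. Use each atom $(a,y)$ in $K\nu(a,y)+O(1)$ rows. Every $b_{N,k}(p_i)$ is a polynomial of degree at most $N$ in $T(x_i)$. Under $\theta_l$, the histogram therefore has mean $K\boldsymbol\mu+O(1)$, with $\boldsymbol\mu$ independent of $l$. Its covariance is $K\boldsymbol\Sigma_l+O(1)$, and $\boldsymbol\Sigma_l$ is positive definite because every count $0,\dots,N$ has positive probability.

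By (9), the law of $\mathbf Z$ is within $o(1)$ in total variation of the rounding of $K\boldsymbol\mu+\sqrt K\,\mathbf W_l$, where $\mathbf W_l\sim\mathcal N(\mathbf 0,\boldsymbol\Sigma_l)$. Let $\phi_l$ be the density of $\mathbf W_l$. The distances $\rho(\theta_k,\theta_l)$, $k\neq l$, have positive limits. Choose $\delta$ below half the smallest limit. For large $K$, every list of size $\ell$ then misses at least one $\theta_l$. The $\ell+1$ miss probabilities thus sum to at least $\int\min_l\phi_l-o(1)$, and this integral is positive. ∎

Together, the two propositions give
$$N_\ell(R)=\min\{N:\ \mathrm C(N,L)\text{ holds for some even }L\text{ with }2\le L\le\ell\}.$$
This number does not depend on $q_0$ or $q_1$.

As an example, take Gaussian noise, $N=3$ and $\Delta=\sigma_w=1$, and use the four pairs $(h,\tau)=(\pm1,\pm y)$ equally often. Odd powers of $T$ average to zero. The function $T(y+1)^2+T(y-1)^2-2T(y)^2$ is positive at $y=0$ and negative for large $y$. At a root, the amplitudes $-1,0,1$ give the same expected histogram. By the last part of the proof, this signal cannot be detected with vanishing error probability, however long it is observed.

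### C. Relation to identifiability

The obstruction differs from the unidentifiability found in [1]. For any $N$, the total number of ones has generating function $\prod_i(1-p_i+p_iz)^N$. This determines the multiset of the $p_i$, and hence the quadratic $\sum_ix_i(\theta)^2$. At most two amplitudes can therefore have exactly the same law. Proposition 2 produces arbitrarily prescribed amplitudes whose laws, although mostly distinct, do not separate as $K$ grows.

## V. The Critical Number of Quantizers

From now on the noise is Gaussian or logistic, so $T$ is odd. Define
$$\epsilon=F_w(-R),\qquad t_R=T(R)=1-2\epsilon,\qquad m(R)=\min\{m:\xi_m\ge t_R\}.$$
Since $1-t_R^2\sim4\epsilon$, (10) gives $2m(R)-2\sim\zeta/\sqrt\epsilon$ as $R\to\infty$.

In $\mathrm C(N,L)$, the polynomial may be taken even. Indeed, its even part satisfies the same inequality. If that part were constant, $G^{(L)}$ would be odd and nonnegative on $[-R,R]$, and would vanish there, which is impossible.

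### A. An explicit polynomial

**Proposition 3.** *Let $m\ge m(R)$. There is an even polynomial $Q$ of degree $2m-2$, with $|Q|\le4m^2$ on $[-1,1]$, such that*
$$G''(x)\ge2f_w(0)^2(1-t_R^2)(\xi_m^2-t_R^2)\ge0\qquad(|x|\le R).\tag{13}$$

*Proof.* Let $V$ be the polynomial $P_m(t)/(\xi_m^2-t^2)$, scaled so that $\int_{-1}^1V^2=1$. Its degree is $m-2$, so orthogonality gives $\int_{-1}^1(\xi_m^2-t^2)V^2=0$. Define
$$S(t)=(t_R^2-t^2)V(t)^2+\tfrac12(\xi_m^2-t_R^2),\qquad A(t)=\int_0^tS .$$
Then $S$ is even, $\int_{-1}^1S=0$ and $\int_{-1}^1|S|\le2$. Thus $A$ is odd, $A(\pm1)=0$, and $|A|\le1$ on $[-1,1]$.

Define the polynomial $Q$ by $Q(0)=0$ and $Q'=A/(1-t^2)$. Markov's inequality for polynomials gives $|A'|\le4m^2$. Hence $|A(t)|\le4m^2(1-|t|)$, and $|Q|\le4m^2$.

With $w=T'/(1-T^2)$, we have
$$G''=w'A(T)+w^2(1-T^2)S(T).$$
On $[-t_R,t_R]$, $S\ge\frac12(\xi_m^2-t_R^2)$ and $tA(t)\ge0$. Since $w$ is even and $w(0)=2f_w(0)$, (13) follows if $w'\ge0$ for $x>0$.

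For logistic noise, $w$ is constant. For Gaussian noise and $x>0$, $w'$ has the sign of $r(x)=4\varphi T/x-(1-T^2)$. Here $r(\infty)=0$, and
$$r'(x)=4\varphi\,(2x\varphi-T)/x^2<0,$$
because $T(x)=2\int_0^x\varphi>2x\varphi(x)$. Therefore $r>0$. ∎

### B. Logistic noise

**Proposition 4.** *For logistic noise, every $R>0$ and every $\ell\ge2$,*
$$N_\ell(R)=2m(R)-2 .$$

*Proof.* The upper bound follows from Proposition 3. For the converse, let an even $Q$ of degree $n\ge2$ satisfy $G^{(L)}\ge0$ on $[-R,R]$, for some even $L\ge 2$. Since $T'=c(1-T^2)$, we have $G^{(L-1)}=A(T)$, where $A$ is an odd polynomial of degree $n+L-1$ with $A(\pm1)=0$.

All derivatives of $G$ vanish at $\pm\infty$, and $G'(0)=0$. By Rolle's theorem and induction, $G^{(r)}$ has at least $r$ distinct real zeros. The function $G^{(L-1)}$ is odd and strictly increasing on $[-R,R]$. Hence $A$ has distinct zeros $t_1,\dots,t_k$ in $(t_R,1)$, where $k=(L-2)/2$. Put
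$$\tilde A(t)=A(t)\Big/\prod_{i=1}^k(t_i^2-t^2).$$
This is an odd polynomial of degree $n+1$ which vanishes at $\pm1$. On $[0,t_R]$ it is a product of nonnegative nondecreasing functions. Consequently, $S=\tilde A'$ has degree $n$, is nonnegative on $[-t_R,t_R]$, and satisfies $\int_{-1}^1S=0$.

Let $m=n/2+1$, and suppose that $\xi_m<t_R$. Gauss quadrature forces $S$ to vanish at all $m$ nodes. These zeros are multiple, since they lie inside $(-t_R,t_R)$. This is impossible because $2m>n$. Hence $m\ge m(R)$. ∎

Thus the required list size jumps from two to infinity when a single quantizer is removed.

### C. Gaussian noise

For Gaussian noise, the derivatives of $G$ are not polynomials in $T$, and a limiting argument at the edge of the range is used instead. It is stated for finite differences, as needed in Section VI.

**Proposition 5.** *Let the noise be Gaussian. Fix an even $L\ge2$ and $\beta\in(0,1)$. Let $d=d(R)>0$ satisfy $dR\to0$, and write $\nabla G(x)=G(x)-G(x-d)$. For all large $R$, no nonconstant even polynomial $Q$ of degree at most $n=\lfloor(1-\beta)\zeta/\sqrt\epsilon\rfloor$ satisfies*
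$$\nabla^LG(x)\ge0\quad\text{for all }x\in[-R+Ld,\,R].\tag{14}$$

*Proof.* Suppose that such polynomials exist along a sequence $R\to\infty$. We may assume that $LdR\le1$. After adding a constant to $Q$ and multiplying by a positive number, we may also assume that
$$G(R)=0,\qquad\max_{1\le r\le L-1}\ \max_{R-1/R\le x\le R}R^{-r}|G^{(r)}(x)|=1.\tag{15}$$

*Step 1: a growth bound.* For $x_0\in(R-d,R]$, the mean value theorem and (15) give $|\nabla^rG(x_0)|\le(dR)^r$ for $0\le r\le L-1$.

Consider $W=\nabla^{L-1}G$ on $I=[-R+(L-1)d,R]$. By (14), it is nondecreasing along each progression of step $d$ in $I$, so $W\le(dR)^{L-1}$. Since $G$ is even, $W$ is odd about the midpoint $x_*=(L-1)d/2$ of $I$. Hence $|W|\le(dR)^{L-1}$ on $I$. Moreover, $W\ge0$ at the points $x_*+kd\in I$ with $k=0,1,\dots$.

Now use the identity
$$\nabla^rG(x_0-kd)=\nabla^rG(x_0)-\sum_{i=0}^{k-1}\nabla^{r+1}G(x_0-id).$$
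Downward induction on $r$ gives $|\nabla^rG(x_0-kd)|\le(dR)^r(1+kdR)^{L-1-r}$ whenever $x_0-kd\ge0$. In particular,
$$|G(x)|\le\big(1+R(R-x)\big)^{L-1}\qquad(0\le x\le R).\tag{16}$$

*Step 2: an entire limit.* Define
$$H(s)=Q(\cos(s/n)),\qquad s(x)=2n\arcsin\sqrt{\Phi(-x)} .$$
Then $G(x)=H(s(x))$, and $s_R:=s(R)$ tends to $s_0:=2(1-\beta)\zeta$. Since $\varphi(x)\ge x\Phi(-x)$ and $\sin u/u$ decreases on $(0,\pi/2)$, for $0\le x\le R$ we have
$$\frac{R(R-x)}2\le\frac{R^2-x^2}2\le\ln\frac{\Phi(-x)}\epsilon\le2\ln\frac{s(x)}{s_R}.$$
By (16), $|H(s)|\le C(1+s)$ on $[s_R,n\pi/2]$, with $C$ independent of $R$.

Let $B=\max(1,\max_{|s|\le s_R}|H(s)|)$. The function $H$ is even and has period $n\pi$, so $|H(s)|\le CB(1+|s|)$ on $\mathbb R$. It is a trigonometric sum with frequencies in $[-1,1]$. Apply the Phragmén–Lindelöf principle to the bounded function $H(z)e^{iz}/(z+i)$ in the upper half-plane, and use symmetry. This gives
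$$|H(z)|\le CB(1+|z|)e^{|\operatorname{Im}z|}\qquad(z\in\mathbb C).$$
Thus the functions $H/B$ form a normal family.

If $B\to\infty$ along a subsequence, some limit of $H/B$ would vanish on $(s_0,\infty)$ and have modulus one somewhere. This is impossible for an entire function, so $B$ is bounded. Along a subsequence, $H$ converges locally uniformly to an even entire function $H_\infty$ of exponential type at most one.

*Step 3: the inequalities in the limit.* Locally uniformly for complex $u$,
$$\frac{\Phi(-R+u/R)}\epsilon=1+\frac{\varphi(R)}{R\epsilon}\int_0^ue^{z-z^2/(2R^2)}\,dz\longrightarrow e^u .$$
It follows that
$$G(R-u/R)\longrightarrow\Gamma(u):=H_\infty(s_0e^{u/2})$$
locally uniformly in the strip $|\operatorname{Im}u|<1$, and hence with all derivatives. By (15), $\Gamma$ is nonconstant.

Since $dR\to0$, the quotient $\nabla^rG(R-u/R)/(dR)^r$ tends to $(-1)^r\Gamma^{(r)}(u)$, locally uniformly for real $u$. In the variable $u$, the points $x_*+kd$ have spacing $dR$. Step 1 and (14) therefore give
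$$-\Gamma^{(L-1)}(u)\ge0,\qquad\Gamma^{(L)}(u)\ge0\qquad(u\ge0).$$
Define $v=-\big(\tfrac s2\tfrac d{ds}\big)^{L-1}H_\infty$, so that $v(s_0e^{u/2})=-\Gamma^{(L-1)}(u)$. This function is even and entire of type at most one, and $v(0)=0$. It is nonnegative and nonincreasing on $[s_0,\infty)$.

*Step 4: quadrature.* The function $S(s)=-v'(s)/s$ is even, entire of type at most one, and nonnegative on $[s_0,\infty)$. Moreover,
$$\int_0^\infty sS(s)\,ds=-v(\infty)\le0,$$
and the integral converges absolutely. For each $\omega\in[1,1/(1-\beta))$, all nodes in (11) exceed $s_0$. Hence $S(2\zeta/\omega)=0$ for all such $\omega$, so $S\equiv0$ and $v\equiv0$.

The operator defining $v$ multiplies the coefficient of $s^k$ by $-(k/2)^{L-1}$. Thus $H_\infty$ is constant, contradicting Step 3. ∎

**Proposition 6.** *For Gaussian noise and each fixed $\ell\ge2$, we have $N_\ell(R)\le2m(R)-2$ for all $R>0$, and*
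$$N_\ell(R)\sim\frac{\zeta}{\sqrt{\Phi(-R)}}\qquad(R\to\infty).$$

*Proof.* The upper bound follows from Proposition 3 and (10). For the lower bound, the inequality $G^{(L)}\ge0$ on $[-R,R]$ implies (14) with $d=R^{-2}$. Apply Proposition 5 to each even $L\le\ell$, and then let $\beta\downarrow0$. ∎

At the critical number, a row at the edge of the range contains on average only about $\zeta\sqrt\epsilon$ minority bits before the channel. Consistent estimation is therefore possible even though such rows are nearly always saturated.

## VI. Signal Length versus Number of Quantizers

In this section the noise is Gaussian and $q_0=q_1=0$. Put $N_0=\zeta/\sqrt\epsilon$. Let $K_{\rm req}$ be the least integer such that $P_e(K,N,2,\delta)\le1/4$ for all $K\ge K_{\rm req}$.

**Proposition 7.** *Let $R\to\infty$, and let $N$ and $\delta$ depend on $R$ so that*
$$\limsup N_0/N<1,\qquad N\epsilon\ln(1/\epsilon)\to0,\qquad\delta\ge\epsilon,\qquad\delta R\to0.\tag{17}$$
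*Then*
$$\ln K_{\rm req}\sim N\,\psi(N_0/N).\tag{18}$$
*In particular, if also $N/N_0\to\infty$, then $N\ln K_{\rm req}\sim\zeta^2/\epsilon$.*

*Proof.* Write $\mathcal E=N\psi(N_0/N)\ge\zeta^2/(N\epsilon)$. By (17), both $\ln N$ and $\ln(1/\epsilon)$ are $o(\mathcal E)$. Fix a small $\beta>0$.

*Upper bound.* Take $m=\lceil(1+\beta)N_0/2\rceil$, so that $2m-2\le(1+\beta)N_0\le N$ for large $R$. By (10),
$$\xi_m^2-t_R^2\sim4\epsilon\big(1-(1+\beta)^{-2}\big).$$
Proposition 3 then gives $G''\ge c\epsilon^2$, and (6) gives $\|g\|_\infty^2\le16m^4(N+1)\Lambda_N(2m-2)$. Proposition 1 applies with $\kappa\ge c\epsilon^4$. Its error bound is at most $1/4$ once $K\ge2\ln8\cdot\|g\|_\infty^2/\kappa^2$. By (8),
$$\ln K_{\rm req}\le N\psi\big((1+\beta)N_0/N\big)+o(\mathcal E).$$

*Lower bound.* Put
$$n=\lfloor(1-\beta)N_0\rfloor,\qquad d=4\delta,\qquad K=\lfloor\Lambda_N(n)^{1-\beta}\rfloor .$$
By (8) and (17), each of $K$, $\Lambda_N(n)/K$ and $\Lambda_{2N}(n)$ grows faster than every power of $N$.

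For large $R$, the origin belongs to the convex hull of the vectors
$$\big(T(y+d)^k+T(y-d)^k-2T(y)^k\big)_{1\le k\le n},\qquad|y|\le R-d.$$
Otherwise, strict separation gives a polynomial $Q$ of degree at most $n$ for which all these second differences of $G_Q$ are positive. The same holds for its even part, contrary to Proposition 5 with $L=2$. By Carathéodory's theorem, these vectors have mean zero under some probability measure $\nu$ with at most $n+1$ atoms.

For each atom $y$, use $\lfloor K\nu(y)/4\rfloor$ pairs of rows with inputs $y\pm d\theta/\Delta$. In the remaining rows, set $h_i=0$ and choose the thresholds so that $p_i\in\{k/(N+1):1\le k\le N\}$, with each value used at least $\lfloor K/(2N)\rfloor$ times. Since $(N+1)\epsilon\le1$ eventually, this design has range $R$.

The paired rows form a fraction $1/2-o(1)$ of all rows. Hence the amplitudes $-\Delta,0,\Delta$ are pairwise more than $d/2=2\delta$ apart. The histogram laws at $\pm\Delta$ coincide. It remains to compare the laws at $0$ and $\Delta$.

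First, the covariance is bounded below. When $p_i=k/(N+1)$, both $k-1$ and $k$ are modes of $X_i$, so each has probability at least $1/(N+1)$. For $\mathbf u\in\mathbb R^N$ and $u_0=0$, it follows that under either amplitude
$$\operatorname{Var}(\mathbf u^{\rm T}\mathbf Z)\ge\frac{\lfloor K/(2N)\rfloor}{(N+1)^2}\sum_{k=1}^N(u_k-u_{k-1})^2\ge\lambda\|\mathbf u\|^2,\qquad\lambda=cK/N^5 .$$

Next, let $N'\in\{N,2N\}$, and approximate $b_{N',k}$ by a polynomial of degree at most $n$ as in (7). The second differences of that polynomial, composed with $\Phi$, average to zero under $\nu$. Rounding the number of pairs costs at most two per atom. Thus
$$\Big|\sum_i\big[b_{N',k}(p_i(\Delta))-b_{N',k}(p_i(0))\big]\Big|\le2N'K\Lambda_{N'}(n)^{-1/2}+2(n+1).\tag{19}$$
The mean and covariance of $\mathbf Z$ have entries
$$\mu_k=\sum_ib_{N,k}(p_i),\qquad\Sigma_{kl}=\mu_k\mathbf 1_{\{k=l\}}-\frac{\binom Nk\binom Nl}{\binom{2N}{k+l}}\sum_ib_{2N,k+l}(p_i).$$
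The ratio of binomial coefficients is at most one. By (19) and the growth properties noted above,
$$\|\boldsymbol\mu(\Delta)-\boldsymbol\mu(0)\|^2/\lambda\to0,\qquad\|\boldsymbol\Sigma(\Delta)-\boldsymbol\Sigma(0)\|_F/\lambda\to0 .$$
The Kullback–Leibler divergence between the corresponding Gaussian laws therefore tends to zero. The error (9) also tends to zero. Hence the three histogram laws are within $o(1)$ of one another in total variation.

Every list of two values misses one of the three amplitudes, so $P_e\ge1/3-o(1)$ at this $K$. By (8),
$$\ln K_{\rm req}\ge(1-\beta)N\psi(n/N)-o(\mathcal E).$$
Finally, divide both bounds by $\mathcal E$ and let $\beta\downarrow0$. Uniform continuity of $\psi(r)/r^2$ gives (18). ∎

As $N/N_0$ decreases to one, the exponent per quantizer in (18) tends to $\psi(1)=\ln4$. Well above the threshold, and within (17), the number of quantizers needed is asymptotic to $\zeta^2/(\epsilon\ln K)$. It decreases with the signal length, whereas the number predicted in [1] for permutation recovery increases.

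## VII. Numerical Examples

The table lists the sufficient number $2m(R)-2$ for Gaussian noise, obtained from tabulated Legendre zeros. For logistic noise with the same $\epsilon$, this number is exactly critical.

| $R$ | $\epsilon$ | $m(R)$ | $2m(R)-2$ | $\zeta/\sqrt\epsilon$ |
|---|---|---|---|---|
| 1 | 0.1587 | 3 | 4 | 6.0 |
| 4/3 | 0.0912 | 4 | 6 | 8.0 |
| 2 | 0.02275 | 8 | 14 | 15.9 |
| 3 | 0.00135 | 33 | 64 | 65.5 |

The sinusoidal detection experiment in [1] has $|h_i|\le1$, $|\tau_i|\le2$, $\Delta=2$ and $\sigma_w=3$, so it satisfies (2) with $R=4/3$. Under these bounds, six quantizers give a consistent pair of candidates for every shape and all thresholds.

## VIII. Conclusion

The reduction of an unlabeled amplitude to two candidates remains possible with a fixed number of quantizers exactly when some nonconstant convex function of the input can be estimated without bias. For Gaussian and logistic noise this takes asymptotically $\zeta/\sqrt\epsilon$ quantizers, and no fixed longer list improves the constant. Above the threshold, (18) gives the required signal length.

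These results concern the worst design in a given range, and particular designs can need fewer quantizers. Two questions are left open. For Gaussian noise, independence of the list size is proved only asymptotically, whereas it is exact for logistic noise. In addition, channel flips leave the critical number unchanged, but their effect on (18) is not determined.
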